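# Sharp Limits on Excitation Enhancement by Extension Feedback in a DREM-based Adaptive Observer

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In Tavan's adaptive observer, the Kreisselmeier extension is fed back to the regressor filter to improve excitation. This note determines how much can be gained. The data are bounded, the feedback uses a Lyapunov matrix that certifies a decay rate $\alpha$ for the filter, and the extension forgets at rate $\kappa$. For all gains, the loop is bounded and contracting, and it neither creates nor destroys persistency of excitation. The same holds for non-integrability of the determinant if $\kappa<2\alpha$, and this threshold is exact. Suppose also that the output and Lyapunov matrices are Lipschitz in time, the outputs are uniformly independent, and the regressor and its extension start from zero. Then, for $\kappa<8\alpha/3$, no gain raises an eigenvalue $\sigma$ of the extension above a constant times $\sigma^{3/4}$. With two or more parameters, this exponent is optimal for every time-invariant filter, and the worst-case critical exponent for general $\kappa$ is $\min\{3/4,2\alpha/\kappa\}$. If, moreover, $\kappa<2\alpha$ and the trace of the extension without feedback is bounded away from zero, the amplification of the determinant is unbounded over gains and data exactly when there are at least four parameters.**

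***Index Terms*—Adaptive observers, dynamic regressors, excitation, incremental passivity.**

## I. INTRODUCTION

Kreisselmeier's extension [1] stores the recent history of a regressor in a square matrix. When it is combined with the mixing step of [2], the resulting dynamic regressor extension and mixing (DREM) estimator converges at a speed set by the determinant of this matrix. In [3], the extension is shown to preserve persistency of excitation (PE) and interval excitation when it is connected in series with the regressor. In [4] and [5], additional dynamics with energy pumping and damping are used to generate regressors that are better excited than the original one. Tavan [6] takes a route that needs no additional states. In a DREM version of Zhang's observer [7], the extension is fed back to the filter that produces the regressor. The loop is proved to be bounded under a restriction on the gains, and its oscillatory response is expected to help satisfy the convergence conditions (Proposition 3 and Remark 5 in [6]). To our knowledge, the extensions obtained with and without this feedback have not been compared.

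In this note, we ask *how much excitation the feedback can add*. Section III removes the gain restriction and identifies the excitation properties that the feedback cannot change. Section IV contains the main result. Under regularity, rank and initialization conditions, and for a sufficiently slow extension, each eigenvalue obeys a three-quarters power law uniformly in the gain. Section V proves that the exponents and the threshold are sharp. The extremal mechanism is a resonance, in which a strongly excited parameter direction tunes the loop to the frequencies of the weakly excited ones.

For a scalar state, the loop is a linear neural network with anti-Hebbian plasticity. Contraction of such networks is due to Kozachkov *et al.* [8], and their tendency to oscillate is described in [9]. The contraction part of Proposition 1 carries the mechanism of [8] over to the observer. The energy function (16) is taken from [6]. We are not aware of earlier versions of Propositions 2–6.

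*Notation*: We write $\langle X,Y\rangle:=\mathrm{tr}[X^\top Y]$, $|X|^2:=\langle X,X\rangle$ and $|X|_P^2:=\langle X,PX\rangle$. The eigenvalues of a positive semi-definite matrix are $\sigma_1\ge\sigma_2\ge\cdots$. For $a>0$,
$$H_a[g](t):=\int_0^te^{-a(t-s)}g(s)\,ds .$$
The relation $X\lesssim Y$ means $X\le cY$, in the semi-definite order for matrices, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. The constant $c$ depends only on the dimensions, the fixed rates and exponents, and the bounds in the assumptions in force. Except in Proof 6, it is **independent of the gain $\rho$, of time, and of the particular signals**.

## II. PROBLEM STATEMENT

Consider the affine system
$$\dot x=Ax+\Omega\theta+b_0,\qquad y=Cx+\Psi\theta,\tag{1}$$
where $\theta\in\mathbb R^p$ is constant and unknown. The coefficients are known functions of the measured input and output. We fix a trajectory on $[0,\infty)$ and regard them as functions of time. Given an injection gain $\Gamma$ and a Lyapunov matrix $P$, set $\Lambda:=A-\Gamma C$ and $B:=P^{-1}C^\top$. The regressor $\Xi$ and its extension $\Phi$ are generated in [6] by
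$$\dot\Upsilon=\Lambda\Upsilon+\Omega-\Gamma\Psi-\rho B\Xi\Phi,\qquad \Xi=C\Upsilon+\Psi,\tag{2}$$
$$\dot\Phi=-\kappa\Phi+\Xi^\top\Xi,\qquad \Phi(0)=\Phi^\top(0)\ge0,\tag{3}$$
with $\kappa>0$ and $\rho\ge0$. The observer is completed by
$$\dot{\hat z}=\Lambda\hat z+\Gamma y+b_0+\rho B\Xi\mathcal Y,\qquad \dot{\mathcal Y}=-\kappa\mathcal Y+\Xi^\top(y-C\hat z),$$
$$\dot{\hat\theta}=\lambda\,\mathrm{adj}[\Phi](\mathcal Y-\Phi\hat\theta),\qquad \hat x=\hat z+\Upsilon\hat\theta,$$
with $\lambda>0$. The errors $\bar z:=x-\Upsilon\theta-\hat z$, $\epsilon:=\mathcal Y-\Phi\theta$ and $\bar\theta:=\theta-\hat\theta$ satisfy
$$\dot{\bar z}=\Lambda\bar z-\rho B\Xi\epsilon,\qquad \dot\epsilon=-\kappa\epsilon+\Xi^\top C\bar z,\tag{4}$$
$$\dot{\bar\theta}=-\lambda\det[\Phi]\bar\theta-\lambda\,\mathrm{adj}[\Phi]\epsilon.\tag{5}$$

Let $(\Upsilon_\rho,\Xi_\rho,\Phi_\rho)$ be the solution of (2)-(3) with $\Phi(0)=0$ and with $\Upsilon(0)$ independent of $\rho$. The problem is to compare $\Phi_\rho$, for $\rho>0$, with the extension $\Phi_0$ obtained from the same data without feedback. In the proofs we drop the subscript $\rho$ and use $\Delta:=\Upsilon-\Upsilon_0$, which obeys
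$$\dot\Delta=\Lambda\Delta-\rho B\Xi\Phi,\qquad C\Delta=\Xi-\Xi_0,\qquad\Delta(0)=0.\tag{6}$$

## III. PROPERTIES PRESERVED BY THE FEEDBACK

*Assumption 1* The matrices $\Lambda$, $C$, $\Psi$ and $\Omega-\Gamma\Psi$ are measurable and bounded. The matrix $P=P^\top>0$ is locally absolutely continuous, $P$ and $P^{-1}$ are bounded, and, for some $\alpha>0$,
$$\dot P+\Lambda^\top P+P\Lambda\le-2\alpha P.\tag{7}$$

A Lipschitz matrix $P$ with these properties exists whenever $\Lambda$ is continuous, bounded and uniformly exponentially stable (Theorem 4.12 in [10]). Throughout, $\nu:=\min\{\alpha,\kappa\}$.

*Proposition 1* Suppose that Assumption 1 holds, and let $\rho,\kappa>0$ be arbitrary. Then every solution of (2)-(3) is bounded, and
$$|\Phi_\rho(t)|\le\nu^{-1}\sup_s|\Xi_0(s)|^2.\tag{8}$$
For any two solutions, the function $W:=|\Upsilon_1-\Upsilon_2|_P^2+\frac\rho2|\Phi_1-\Phi_2|^2$ satisfies
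$$\dot W\le-2\nu W.\tag{9}$$
Moreover, $\bar z$ and $\epsilon$ converge to zero exponentially, and $\bar\theta$ converges to zero for all $\hat\theta(0)$ if and only if $\det[\Phi]\notin\mathcal L_1$.

*Proof 1* Write $\tilde\Xi:=\Xi_1-\Xi_2$ and $\tilde\Phi:=\Phi_1-\Phi_2$. Then
$$2(\Xi_1\Phi_1-\Xi_2\Phi_2)=\tilde\Xi(\Phi_1+\Phi_2)+(\Xi_1+\Xi_2)\tilde\Phi,$$
and the symmetric part of $\tilde\Xi^\top(\Xi_1+\Xi_2)$ is $\Xi_1^\top\Xi_1-\Xi_2^\top\Xi_2$. Hence, for any matrices $\Xi_i$ and any symmetric $\Phi_i\ge0$,
$$2\langle\tilde\Xi,\Xi_1\Phi_1-\Xi_2\Phi_2\rangle\ge\langle\Xi_1^\top\Xi_1-\Xi_2^\top\Xi_2,\tilde\Phi\rangle.\tag{10}$$
Equation (3) preserves semi-definiteness. Since $PB=C^\top$, inequality (7) gives
$$\dot W\le-2\nu W-2\rho\langle\tilde\Xi,\Xi_1\Phi_1-\Xi_2\Phi_2\rangle+\rho\langle\Xi_1^\top\Xi_1-\Xi_2^\top\Xi_2,\tilde\Phi\rangle,$$
and (9) follows from (10).

Next, $\Upsilon_0$ and $\Xi_0$ are bounded by (7). Let $W_0:=|\Delta|_P^2+\frac\rho2|\Phi|^2$. Using (6), and (10) with $(\Xi_2,\Phi_2)=(\Xi_0,0)$, we obtain
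$$\dot W_0\le-2\nu W_0+\rho|\Xi_0|^2|\Phi|\le-2\nu W_0+|\Xi_0|^2\sqrt{2\rho W_0}.$$
This proves global existence and boundedness. It also gives (8) when $W_0(0)=0$.

Finally, along (4) the function $|\bar z|_P^2+\rho|\epsilon|^2$ decays at rate $2\nu$, so the last term in (5) is integrable. If $\det[\Phi]\notin\mathcal L_1$, variation of constants and dominated convergence give $\bar\theta\to0$. Otherwise, the difference of two distinct solutions of (5) has a nonzero limit. □

*Remark 1* For periodic data, including $P$, (9) makes the period map a contraction, so all solutions approach one periodic solution. For constant data they approach one equilibrium. The loop therefore has no self-sustained oscillation at any gain.

*Remark 2* Boundedness is obtained in [6] for $\kappa>\rho p\|\Psi\|^2/4$. There, (7) is replaced by $\dot P+\Lambda^\top P+P\Lambda\le-2C^\top C$ and uniform exponential stability of $\Lambda$. The gain restriction is unnecessary in that setting too. Indeed, Proof 1 then gives
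$$\dot W_0\le-2|C\Delta|^2-\rho\kappa|\Phi|^2+\rho|\Xi_0|^2|\Phi|.$$
For another matrix $Q$ that satisfies (7),
$$\tfrac{d}{dt}|\Delta|_Q\le-\alpha|\Delta|_Q+c\rho(|\Xi_0|+|C\Delta|)|\Phi|.$$
Thus, for small $\varrho>0$, the function $W_0+\varrho|\Delta|_Q$ decreases outside a bounded set.

The remaining proofs use three elementary facts, in which $g,k\ge0$. First,
$$H_\mu=H_b+(b-\mu)H_\mu H_b,\qquad\text{so}\quad H_\mu H_b[g]\lesssim H_\mu[g]\ \text{ if } b>\mu.\tag{11}$$
In particular, with
$$m:=\sup_t\mathrm{tr}[\Phi_\rho(t)]=\sup_tH_\kappa[|\Xi|^2](t),$$
we have $H_\mu[|\Xi|^2]\lesssim m$ for each $\mu>0$. Second, the Cauchy–Schwarz inequality gives $(H_a[gk])^2\le H_{2a-b}[g^2]H_b[k^2]$ for $0<b<2a$. Consequently,
$$(H_a[k])^2\lesssim H_b[k^2],\qquad (H_a[|\Xi|k])^2\lesssim mH_b[k^2].\tag{12}$$
Third, if $E\ge0$ and $\dot E\le-2aE+k+2g\sqrt E$, the square-root form of Gronwall's inequality, applied to $e^{2at}E$, gives
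$$\sqrt{E(t)}\le e^{-at}\sqrt{E(0)}+\sqrt{H_{2a}[k](t)}+H_a[g](t).\tag{13}$$

*Proposition 2* Suppose that Assumption 1 holds, and let $0<\mu<2\nu$. Then, for all $\rho$ and $t$,
$$(1+\rho m)^{-2}H_\mu[\Xi_0^\top\Xi_0]\lesssim H_\mu[\Xi_\rho^\top\Xi_\rho]\lesssim(1+\rho m)H_\mu[\Xi_0^\top\Xi_0].\tag{14}$$
Consequently, $\ker\Phi_\rho(t)=\ker\Phi_0(t)$, and $\Xi_\rho$ is PE if and only if $\Xi_0$ is PE. If $\kappa<2\alpha$, then also $\det[\Phi_\rho]\notin\mathcal L_1$ if and only if $\det[\Phi_0]\notin\mathcal L_1$.

*Proof 2* Fix a unit vector $v\in\mathbb R^p$, and define $f:=\Xi_0v$, $\xi:=\Xi v$, $w:=\Delta v$ and $\varphi:=\Phi v$. Then
$$\dot w=\Lambda w-\rho B\Xi\varphi,\qquad\dot\varphi=-\kappa\varphi+\Xi^\top\xi,\qquad\xi=f+Cw,\tag{15}$$
with zero initial conditions. The function
$$E:=|w|_P^2+\rho|\varphi|^2\tag{16}$$
satisfies
$$\dot E\le-2\alpha|w|_P^2-2\kappa\rho|\varphi|^2+2g\sqrt E,\qquad g:=\sqrt\rho\,|\Xi||f|.\tag{17}$$
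Choose $b\in(\mu,2\nu)$. From (13) and (12),
$$E\le(H_\nu[g])^2\lesssim\rho mH_b[|f|^2].$$
By (11), $H_\mu[|w|^2]\lesssim\rho mH_\mu[|f|^2]$. Since $\xi=f+Cw$, this gives the upper bound in (14).

For the lower bound, apply (12) separately to the two differential equations in (15):
$$|w|^2\lesssim\rho^2(H_\alpha[|\Xi||\varphi|])^2\lesssim\rho^2mH_b[|\varphi|^2],$$
$$|\varphi|^2\le(H_\kappa[|\Xi||\xi|])^2\lesssim mH_b[|\xi|^2].$$
Using (11) twice, we get $H_\mu[|w|^2]\lesssim(\rho m)^2H_\mu[|\xi|^2]$. Since $f=\xi-Cw$, this completes (14).

The kernel of $H_\mu[\Xi^\top\Xi](t)$ does not depend on $\mu$, so the kernels coincide. For $t\ge T$, the matrix $K:=\int_{t-T}^t\Xi^\top\Xi\,ds$ satisfies
$$e^{-\mu T}K\le H_\mu[\Xi^\top\Xi](t)\le K+\mu^{-1}e^{-\mu T}\sup|\Xi|^2\,I.$$
Thus a bounded regressor is PE exactly when $H_\mu[\Xi^\top\Xi]$ is eventually uniformly positive definite (compare [3]). This property is preserved by (14), because $m$ is finite. If $\kappa<2\alpha$, we may take $\mu=\kappa$, and the last claim follows from monotonicity of the determinant. □

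*Remark 3* The extension becomes invertible at the same instant for every gain, so the oscillatory transient cannot advance this instant. For $\kappa<2\alpha$, the observers with and without feedback converge on exactly the same data. What the feedback can change is the size of $\Phi$.

## IV. LIMITS OF THE ENHANCEMENT

To determine the dependence on $\rho$, we add the following assumption.

*Assumption 2* The matrices $C$, $\Psi$ and $P$ are globally Lipschitz in $t$, and $CC^\top$ is uniformly positive definite. With $R:=B(CB)^{-1}$, the filter is initialized at $\Upsilon(0)=-R(0)\Psi(0)$, so that $\Xi(0)=0$.

This covers, for instance, a constant $C$ of full row rank with $\Psi=0$, $\Upsilon(0)=0$ and Lipschitz $P$. No regularity of $\Omega$ is required. By (9), any other initialization changes $\Phi$ by an exponentially decaying term.

*Proposition 3* Suppose that Assumptions 1 and 2 hold. Then
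$$m\lesssim(1+\rho)^{-2/3}.\tag{18}$$
If $\kappa<2\alpha$, then, for all $\rho$ and $t$,
$$(1+\rho)^{-2/3}\,\Phi_0\lesssim\Phi_\rho\lesssim(1+\rho)^{1/3}\,\Phi_0,\tag{19}$$
$$\mathrm{tr}[\Phi_0]\det[\Phi_\rho]\lesssim(1+\rho)^{(p-3)/3}\det[\Phi_0].\tag{20}$$

*Proof 3* We begin with a time-varying form of the fact that strictly passive systems are minimum phase [11]. If $\dot Z=\Lambda Z+BU$ and $Z(0)=0$, then, for any locally integrable $U$,
$$|Z|\lesssim|CZ|+H_\alpha[|CZ|].\tag{21}$$
To see this, note that $R$ is bounded and Lipschitz. Let $\eta:=CZ$ and $\zeta:=Z-R\eta$. Then $C\zeta=0$, $\zeta(0)=0$ and
$$\dot\zeta=\Lambda\zeta+(\Lambda R-\dot R)\eta+B\big(U-(CB)^{-1}\dot\eta\big).$$
Since $\zeta^\top PB=(C\zeta)^\top=0$, we obtain $\frac d{dt}|\zeta|_P^2\le-2\alpha|\zeta|_P^2+c|\eta||\zeta|_P$. Now (21) follows from (13).

Next, $\Xi_0$ and $\dot\Xi_0$ are bounded, and $\Xi_0(0)=0$. The choice
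$$U:=(CB)^{-1}\big(\dot\Xi_0-(\dot C+C\Lambda)Z\big)$$
gives a linear equation for $Z$ whose solution satisfies $CZ=\Xi_0$. By (21), $|Z|\lesssim1$, and hence $|U|\lesssim1$. By (6), the matrix $Y:=Z+\Delta$ satisfies
$$\dot Y=\Lambda Y+B(U-\rho\Xi\Phi),\qquad CY=\Xi,\qquad Y(0)=0.$$
Set $d:=\rho^{-2/3}$ and consider the shifted function $W_1:=|Y|_P^2+\rho|\Phi-dI|^2$. The terms $\pm2\rho\langle\Xi,\Xi\Phi\rangle$ in its derivative cancel, leaving
$$\begin{aligned}\dot W_1&\le-2\alpha|Y|_P^2+2\langle\Xi,U\rangle-2\rho d|\Xi|^2-\kappa\rho\big(|\Phi-dI|^2+|\Phi|^2-pd^2\big)\\&\le-\nu W_1+\frac{|U|^2}{2\rho d}+p\kappa\rho d^2.\end{aligned}$$
The last two terms and $W_1(0)$ are all $\lesssim\rho^{-1/3}$. As a result, $W_1\lesssim\rho^{-1/3}$ and $|\Phi|\lesssim\rho^{-2/3}$. Together with (8), this proves (18).

Inserting (18) in (14) with $\mu=\kappa$ gives (19). To obtain (20), bound $\sigma_1(\Phi_\rho)$ by (18) and the other $p-1$ eigenvalues by (19), and use $\mathrm{tr}[\Phi_0]\le p\,\sigma_1(\Phi_0)$. □

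The upper bound in (19) grows with the gain. However, a direction that is amplified also adds to its own damping through the term $\rho B\Xi\Phi$. This limits the enhancement uniformly in $\rho$, as the main result shows.

*Proposition 4* Suppose that Assumptions 1 and 2 hold, and let $0<\gamma\le3/4$ with $\gamma<2\alpha/\kappa$. Then, for all $\rho$, $t$ and $j=1,\dots,p$,
$$\sigma_j(\Phi_\rho(t))\lesssim\sigma_j(\Phi_0(t))^\gamma.\tag{22}$$
In particular, (22) holds with $\gamma=3/4$ if $\kappa<8\alpha/3$.

*Proof 4* Keep the notation of Proof 2, and set
$$q:=v^\top\Phi v=H_\kappa[|\xi|^2],\qquad q_0:=v^\top\Phi_0v=H_\kappa[|f|^2].$$
By the Courant–Fischer theorem, it suffices to prove $q(T)\lesssim q_0(T)^\gamma$ for every $T$ and every unit vector $v$. By Proposition 2, we may assume $q_0(T)>0$. On $[0,T]$, define the decreasing function
$$h(t):=\big(q_0(T)e^{\kappa(T-t)}\big)^\gamma.$$
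Since $e^{\kappa t}q_0(t)$ is nondecreasing, $q_0\le h^{1/\gamma}$. Also $q_0\lesssim1$ and $1/\gamma\ge4/3$. Therefore
$$q_0\lesssim h,\qquad q_0\lesssim h^{4/3}.\tag{23}$$
Fix $\mu$ with $\gamma\kappa<\mu<\min\{2\alpha,\kappa\}$, and note that $\mu<2\nu$. For every $a>\gamma\kappa$ we have $H_a[h]\le h/(a-\gamma\kappa)$. Hence (11) gives, for $k\ge0$ and a constant $N$, on any initial subinterval of $[0,T]$,
$$H_\kappa[k]\le Nh\quad\Longrightarrow\quad H_\mu[k]\lesssim Nh.\tag{24}$$
Choose $S\in[0,T]$ such that $\rho h>1$ on $[0,S)$ and $\rho h\le1$ on $(S,T]$.

*Step 1: the interval $[0,S]$.* We claim that
$$q(S)+E(S)\lesssim h(S)\ \text{ if } S<T,\qquad q(T)\lesssim h(T)\ \text{ if } S=T.\tag{25}$$
This is trivial for $S=0$. Otherwise, let $N:=\max_{[0,S]}q/h$. From (21), (12), (11) and $\mu<2\alpha$, we have $H_\mu[|w|^2]\lesssim H_\mu[|Cw|^2]$. Since $Cw=\xi-f$, (23) and (24) yield
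$$H_\mu[|w|^2]\lesssim(N+1)h\quad\text{on }[0,S].$$
Inequality (17) implies $\dot E\le-2\kappa E+2\kappa|w|_P^2+2g\sqrt E$. Applying (13), (12), (18) and (23), we get
$$E\lesssim H_{2\kappa}[|w|^2]+\rho mq_0\lesssim(N+1)h+(\rho h)^{1/3}h.\tag{26}$$
On the other hand, $q=v^\top\varphi\le|\varphi|$, so $\rho q^2\le E$. Dividing (26) by $\rho h^2$ and using $\rho h\ge1$ gives
$$\frac{q^2}{h^2}\lesssim\frac{N+1}{\rho h}+(\rho h)^{-2/3}\le N+2.$$
Thus $N^2\lesssim N+2$, and $N\lesssim1$. If $S<T$, then $\rho h(S)=1$, and (26) gives $E(S)\lesssim h(S)$. This proves (25).

*Step 2: the interval $[S,T]$, when $S<T$.* Let $k$ equal $|f|^2$ on $[S,T]$ and zero before $S$. On $[S,T]$, (23) gives
$$\rho^{1/3}H_\kappa[k]\le\rho^{1/3}q_0\lesssim(\rho h)^{1/3}h\le h.$$
The left side vanishes before $S$, so (24) yields $\rho^{1/3}H_\mu[k]\lesssim h$. By (17), $\dot E\le-2\nu E+2g\sqrt E$. Applying (13) from the initial time $S$, and then (12), we obtain
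$$E(t)\lesssim e^{-2\nu(t-S)}E(S)+\rho mH_\mu[k](t)\lesssim h(t),$$
where we have used (25), (18) and $2\nu>\gamma\kappa$. Finally, $|\xi|^2\lesssim|f|^2+E$ and $\kappa>\gamma\kappa$, so
$$q(T)\lesssim e^{-\kappa(T-S)}q(S)+q_0(T)+H_\kappa[h](T)\lesssim h(T)=q_0(T)^\gamma.$$
This completes the proof. □

## V. SHARPNESS OF THE LIMITS

The first construction applies to every time-invariant filter that satisfies the assumptions. The entries of $\Omega$ play the role of measured inputs.

*Proposition 5* Let $p\ge2$, $\kappa>0$ and $\Psi=0$. Let $\Lambda$, $C$, $P$ be any constant matrices that satisfy Assumptions 1 and 2. For each sufficiently large $\rho$, there is a trigonometric polynomial $\Omega(t)$, bounded uniformly in $\rho$, such that $\Xi_0$ is PE and, for all sufficiently large $t$,
$$\sigma_1(\Phi_0)\asymp1,\qquad\sigma_1(\Phi_\rho)\asymp\rho^{-2/3},\tag{27}$$
$$\sigma_j(\Phi_0)\lesssim\rho^{-4/3},\qquad\sigma_j(\Phi_\rho)\asymp\rho^{-1},\qquad j=2,\dots,p.\tag{28}$$

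*Proof 5* We prescribe the regressor with feedback and compute the data that produce it. Let $\ell$ be a unit eigenvector of $CB=CP^{-1}C^\top$ with eigenvalue $\beta^2$, where $\beta>0$. Let $G(s):=C(sI-\Lambda)^{-1}B$. Then
$$G(i\omega)\ell=\frac{\beta^2}{i\omega}\ell+O(\omega^{-2}).\tag{29}$$
Also $G(0)\ell\ne0$. Indeed, the vector $x_*:=-\Lambda^{-1}B\ell$ is nonzero, and $\ell^\top G(0)\ell=-x_*^\top\Lambda^\top Px_*>0$ by (7).

Set $r:=\rho^{1/6}$ and $\omega_j:=\beta r+2p\kappa j$. Define $\Xi^*:=\ell\psi^\top$, where
$$\psi_1:=r^{-2},\qquad\psi_j:=r^{-3}\cos\omega_jt,\quad j=2,\dots,p.$$
Let $\Phi^*$ and $\Delta^*$ be the steady-state solutions of
$$\dot\Phi^*=-\kappa\Phi^*+\psi\psi^\top,\qquad\dot\Delta^*=\Lambda\Delta^*-\rho B\Xi^*\Phi^*.$$
Now define
$$\Xi_0^*:=\Xi^*-C\Delta^*,\qquad\Upsilon_0^*:=R\Xi_0^*,\qquad\Omega:=\dot\Upsilon_0^*-\Lambda\Upsilon_0^*.$$
The pair $(\Upsilon_0^*+\Delta^*,\Phi^*)$ solves (2)-(3) with regressor $\Xi^*$. By (9), $\Phi_\rho-\Phi^*\to0$, and by (7), $\Xi_0-\Xi_0^*\to0$. It therefore suffices to estimate the starred signals.

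Write $\Phi^*=DMD$ with $D:=\mathrm{diag}(r^{-2},r^{-3},\dots,r^{-3})$. For distinct $j,k\ge2$, direct integration gives
$$M_{11}=\frac1\kappa,\quad M_{1j}=O(r^{-1}),\quad M_{jj}=\frac1{2\kappa}+O(r^{-1}),\quad|M_{jk}|\le\frac1{4p\kappa}+O(r^{-1}).$$
By diagonal dominance, $M\asymp I$ for large $r$. Thus $\Phi^*\asymp D^2$, which gives the claims on $\Phi_\rho$. It also shows that $\Xi_\rho$ is PE, and then so is $\Xi_0$ by Proposition 2.

The $j$-th column of $\Xi_0^*$ is $\ell\psi_j$ plus the steady-state response of $G(s)\ell$ to $\rho\sum_k\Phi^*_{jk}\psi_k$. For $j=1$, the input term with $k=1$ equals $1/\kappa$. The other input terms are harmonics of amplitude $O(r^{-3})$. Hence the first column is
$$\kappa^{-1}G(0)\ell+O(r^{-2}).\tag{30}$$
For $j\ge2$, the response to the term with $k=1$ combines with $\ell\psi_j$ to give
$$r^{-3}\,\mathrm{Re}\Big[\Big(\ell+\frac{r^2G(i\omega_j)\ell}{\kappa+i\omega_j}\Big)e^{i\omega_jt}\Big].$$
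By (29), the inner bracket is $(1-\beta^2r^2/\omega_j^2)\ell+O(r^{-1})=O(r^{-1})$. This cancellation is the resonance. The input terms with $k\ge2$ are harmonics of amplitude $O(r^{-3})$ at the frequencies $\omega_j$ and $2\omega_k\pm\omega_j$. These frequencies are all $\asymp r$, so the responses are $O(r^{-4})$ by (29). As a result, columns $2,\dots,p$ of $\Xi_0^*$ are $O(r^{-4})$.

The Courant–Fischer theorem now gives $\sigma_2(\Phi_0)\lesssim r^{-8}=\rho^{-4/3}$ for large $t$, and (30) gives $\sigma_1(\Phi_0)\asymp1$. All nonconstant harmonics of $\Xi_0^*$ have amplitude $O(r^{-3})$ and frequency $O(r)$. Thus $\Xi_0^*$, $\dot\Xi_0^*$ and $\Omega$ are bounded uniformly in $\rho$. □

*Remark 4* Since $\rho^{-1}=(\rho^{-4/3})^{3/4}$, (28) shows that (22) fails for every $\gamma>3/4$. The same data show that the exponents in (18), (19) and (20) are optimal. In particular, they satisfy $\mathrm{tr}[\Phi_0]\asymp1$ and
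$$\det[\Phi_\rho]\gtrsim\rho^{(p-3)/3}\det[\Phi_0].$$
Now let $\kappa<2\alpha$, and consider times at which $\mathrm{tr}[\Phi_0]$ exceeds a fixed positive level. For $p\le3$, (20) shows that the feedback multiplies the adaptation rate $\lambda\det[\Phi]$ in (5) by at most a constant. For $p\ge4$, the factor is unbounded over gains and data. The gain must be matched to the data, because for fixed data (18) forces $\det[\Phi_\rho]\to0$ as $\rho\to\infty$.

The second construction shows that the restrictions involving $2\alpha$ are also necessary.

*Proposition 6* Let $\Lambda=-\alpha$, $C=P=1$, $\Psi=0$ and $\Upsilon(0)=0$. Fix any $\kappa\ge2\alpha$ and any $\rho>0$.

(a) For every $p$, there is a bounded smooth $\Omega$ for which (22) fails for all $\gamma>2\alpha/\kappa$.

(b) For $p=2$, there is a bounded smooth $\Omega$ with $\det[\Phi_0]\in\mathcal L_1$ and $\det[\Phi_\rho]\notin\mathcal L_1$. There is another with $\det[\Phi_0]\notin\mathcal L_1$ and $\det[\Phi_\rho]\in\mathcal L_1$.

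*Proof 6* Constants in this proof may depend on $\rho$ and on the chosen signals. Here $\nu=\alpha$. In terms of the columns $\xi:=\Xi^\top$ and $\xi_0:=\Xi_0^\top$, the loop is
$$\xi=\xi_0-\rho H_\alpha[\Phi\xi],\qquad\Phi=H_\kappa[\xi\xi^\top].\tag{31}$$
A prescribed $\xi_0$ with $\xi_0(0)=0$ is produced by $\Omega^\top=\dot\xi_0+\alpha\xi_0$.

(a) Take a nonzero smooth function $\chi_1\ge0$ supported in $(0,1)$, and set $\chi:=a\chi_1$ with $a>0$. Let $(\xi^\circ,\phi^\circ)$ be the scalar solution of (31) for $\xi_0=\chi$. By (8), $\phi^\circ=O(a^2)$ as $a\to0$. Then (31) gives $\xi^\circ=\chi+O(a^3)$ uniformly, and
$$\xi^\circ(1)=-c_0+O(a^5),\qquad c_0:=\rho H_\alpha\big[\chi H_\kappa[\chi^2]\big](1).$$
Since $c_0$ is a positive multiple of $a^3$, we can fix $a$ so that $\xi^\circ(1)\ne0$.

For $t\ge1$, we have $\dot\xi^\circ=-(\alpha+\rho\phi^\circ)\xi^\circ$. Comparison with the zero solution in (9) shows that $\phi^\circ\in\mathcal L_1$. Hence
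$$|\xi^\circ(t)|\gtrsim e^{-\alpha t},\qquad t\ge1.\tag{32}$$
Thus $\phi^\circ(t)\gtrsim e^{-2\alpha t}$ for $t\ge2$, whereas $H_\kappa[\chi^2]=O(e^{-\kappa t})$. This proves (a) for $p=1$. For larger $p$, append zero entries to $\Omega$.

(b) For $n\ge n_0$, let $L_n:=\kappa^{-1}\log(n\log^2n)$, with $n_0$ so large that $L_n\ge2$. Set $t_{n_0}:=0$ and $t_{n+1}:=t_n+L_n$. Let $\iota_n$ alternate between the two coordinate vectors of $\mathbb R^2$, and define the pulse train
$$\Pi(t):=\sum_n\chi(t-t_n)\iota_n.$$
For any bounded $\zeta:\mathbb R_{\ge0}\to\mathbb R^2$, the Cauchy–Binet formula and integration in $t$ give
$$J[\zeta]:=\int_0^\infty\det H_\kappa[\zeta\zeta^\top]\,dt=\frac1{2\kappa}\iint_{0<s<s'}e^{-\kappa(s'-s)}\det[\zeta(s),\zeta(s')]^2\,ds\,ds'.\tag{33}$$
For $\zeta=\Pi$, two times in the same pulse contribute nothing. Therefore $J[\Pi]\lesssim\sum_ne^{-\kappa L_n}<\infty$.

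Suppose instead that, as $n\to\infty$ and uniformly for $1\le s\le L_n$,
$$\zeta(t_n+s)=z(s)\big(\iota_n+o(1)\big),\qquad|z(s)|\gtrsim e^{-\alpha s}.\tag{34}$$
For large $n$, the rectangle $[t_n+1,t_{n+1}]\times[t_{n+1}+1,t_{n+1}+2]$ contributes to (33) at least a constant times
$$\int_1^{L_n}e^{-\kappa(L_n-s)}e^{-2\alpha s}ds\ge(L_n-1)e^{-\kappa L_n}\gtrsim\frac1{n\log n}.$$
The rectangles are disjoint, so $J[\zeta]=\infty$.

For the first example, take $\xi_0=\Pi$. Since $\Omega=0$ between pulses and $L_n\to\infty$, Proposition 1 gives $(\xi,\Phi)(t_n)\to0$. On $[t_n,t_{n+1}]$, the time shift of $(\xi^\circ\iota_n,\phi^\circ\iota_n\iota_n^\top)$ solves the same equations from the zero state. By (9),
$$\xi(t_n+s)=\xi^\circ(s)\iota_n+o(1)e^{-\alpha s}.$$
In view of (32), $\xi$ satisfies (34). Hence $J[\xi_0]<\infty$ and $J[\xi]=\infty$.

For the second example, take
$$\xi_0:=\Pi+\rho H_\alpha\big[H_\kappa[\Pi\Pi^\top]\Pi\big],$$
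which is smooth and bounded, with bounded derivative. By uniqueness in (31), $\xi=\Pi$. The states of both filters in this formula tend to zero at the times $t_n$. Consequently,
$$\xi_0(t_n+s)=e^{-\alpha(s-1)}\big(c_0\iota_n+o(1)\big),\qquad1\le s\le L_n.$$
Thus $\xi_0$ satisfies (34), so $J[\xi_0]=\infty$ and $J[\xi]<\infty$. □

*Remark 5* For $p\ge2$, Propositions 4, 5 and 6(a) show that the supremum of the exponents $\gamma$ for which (22) holds under Assumptions 1 and 2 is
$$\min\{3/4,\ 2\alpha/\kappa\}.$$
By Propositions 1 and 6(b), for every $\kappa\ge2\alpha$ the feedback can make a non-convergent observer converge, and it can also do the opposite. In this range the filter can retain information at least as long as the extension does, and the feedback transfers information between them.

## VI. CONCLUSION

The excitation gained by feedback from the regressor extension has been quantified. With bounded data and a strict Lyapunov matrix, the loop is contracting for all gains and leaves PE unchanged. It also leaves the DREM convergence condition unchanged when $\kappa<2\alpha$. Under the additional conditions of Assumption 2, the eigenvalues of the extension obey a gain-independent power law, whose critical exponent for $p\ge2$ is $\min\{3/4,2\alpha/\kappa\}$. We have not decided whether (22) holds at the endpoint $\gamma=2\alpha/\kappa$ when $\kappa\ge8\alpha/3$. The optimal exponents without Assumption 2 and the effect of the resonance on measurement noise also remain to be studied.
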